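# A Power and Prediction Analysis for Arbitrary Statistics: Planted Signals in Linear Models with Random Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact power calculations for variable selection exist for a few statistics, such as the Lasso, under special designs. We show that when the regression coefficients are random, the calculation can be replaced by a measurement: signals of known size are added to the response at a few random positions, and the statistic is computed once. If the coefficients are exchangeable, the planted signals give a finite-sample bound on the false negative rate over a chosen range of effect sizes, for every design, noise distribution and statistic.

Our main result assumes Gaussian noise and i.i.d. coefficients from an unknown distribution, with known bounds on the noise level, on the coefficients, and (below 1/2) on the probability of being nonzero. It gives finite-sample upper confidence bounds for the numbers of false discoveries and of missed signals along the whole selection path of any statistic. The bounds are exact up to $o(p)$ for fixed designs with bounded operator norm and unit columns, no two of which are nearly opposite. Strong correlations and $p>n$ are allowed.

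In this setting, any statistic can be calibrated to control the false discovery rate in finite samples, with asymptotically the power of an oracle that sees the coefficients and works at any smaller level. The local false discovery rates and the posterior mean can also be estimated consistently, although our procedure for doing so is not computationally efficient.

## 1 Introduction

Suppose an analyst has ranked the $p$ variables of a linear model with some algorithm and must decide how many to report. For each cutoff she would like to know how many of the reported variables are null, and how many sizable effects have been left out. Both numbers depend on the unknown coefficients, on the correlations in the design and on the inner workings of the algorithm.

Knockoffs address the first number by adding variables that are known to be null. They control the false discovery rate (FDR) for a fixed design with $n\ge p$ (Barber and Candès, 2015), and for a random design with known distribution (Candès et al., 2018). In the same settings, Luo, Fithian and Lei (2024) estimate the FDR of a general selection procedure conservatively.

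Much less is known about the second number. Weinstein, Barber and Candès (2017) studied it for the Lasso path, with an i.i.d. Gaussian design and coefficients drawn from a distribution $\Pi$. Using the limits of Bayati and Montanari (2012) and Su, Bogdan and Candès (2017), they found that knockoffs come close to an oracle that knows $\Pi$. They noted that this design is restrictive. They also asked about other statistics, and about mimicking the oracle that ranks by the local false discovery rate $\mathbb P(\beta_j=0\mid y)$.

Later work treats other Lasso statistics (Weinstein et al., 2023; Hidmi and Weinstein, 2026), and the Lasso under correlated Gaussian or block designs (Celentano, Montanari and Wei, 2023; Ke, Liu and Ma, 2020). For isotropic designs, Ahn, Lin and Mei (2022) propose procedures that they conjecture to reach the Bayes oracle. Each of these analyses relies on a formula for a particular statistic and class of designs.

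This paper keeps the assumption of random coefficients and uses no such formula. We add artificial *signals*, replacing $y$ by $\tilde y=y+X\xi$ for a random vector $\xi$ with about $p^{2/5}$ sizable entries, and we run the algorithm on $\tilde y$. With Gaussian noise and a design of bounded norm, so few signals are statistically undetectable, and no algorithm is affected by them in distribution. They are nevertheless numerous enough to serve as a validation sample for the coefficients. We obtain the following results.

1. For exchangeable coefficients, a simple filter bounds the false negative rate over a chosen range of effect sizes. Nothing is assumed about the design, the noise distribution or the statistic (Theorem 3.1).

2. Assume Gaussian noise and bounded i.i.d. coefficients, most of them zero, with known bounds as in Section 2. Then the errors made by any algorithm have finite-sample upper confidence bounds. These are exact up to $o(p)$ on *regular* designs, which essentially means bounded operator norm and no nearly opposite columns (Theorem 3.3).

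3. Under the same assumptions, a procedure with finite-sample FDR control asymptotically matches the oracle for any given statistic, at any smaller level (Theorem 4.2). A computationally expensive version matches the oracle for the best possible statistic, and recovers the local false discovery rates and the posterior mean (Theorems 4.5 and 5.1).

No stability or symmetry is required of the algorithm. This separates the method from simulating data under an estimate of $\Pi$, since an arbitrary algorithm may behave quite differently under $\Pi$ and under its estimate.

Several ingredients have precedents. Injecting artificial sources to assess completeness is an old practice in astronomy (Stetson and Harris, 1988). Related devices are the one-run privacy audits of Steinke, Nasr and Jagielski (2023) and the self-supervised denoising of Moran et al. (2020). Theorem 3.1 combines the counting argument of Weinstein et al. (2017) with class-conditional conformal prediction (Vovk, Gammerman and Shafer, 2005) and a randomized localization in the spirit of Hore and Barber (2025). The splitting of the noise in (4) appears in Figueiredo and Nowak (2003) and Fan et al. (2023).

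Fan et al. (2023) and Mukherjee, Sen and Sen (2023) also estimate $\Pi$ consistently for broad classes of deterministic designs. The guarantees for the resulting *posterior* that we know of need an additional mean-field, high-noise or random-design condition. Our results need none of these.

Section 2 describes the model and the oracle. Section 3 introduces planted signals and proves the confidence bounds. Section 4 analyzes power, Section 5 treats estimation and prediction, and Section 6 discusses limitations.

## 2 The model and an oracle

We consider the linear model
$$y=X\beta+z, \tag{1}$$
where $X\in\mathbb R^{n\times p}$ is nonrandom and $\beta$ is independent of $z$. A random design that is independent of $(\beta,z)$ is handled by conditioning. Write $M=X^\top X$, and let $L\ge1$ be a bound on the operator norm of $X$. An *algorithm* is any measurable function of the design, a response vector and independent random numbers.

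Fix constants $B>0$, $0<\sigma_-\le\sigma_+$ and $0<\epsilon_+<1/2$, all known to the analyst. Let $\Theta$ be the set of pairs $\vartheta=(\Pi,\sigma)$ such that $\sigma\in[\sigma_-,\sigma_+]$ and $\Pi$ is a distribution on $[-B,B]$ with $\epsilon:=1-\Pi(\{0\})\le\epsilon_+$. Except in Section 3.1, we assume $z\sim\mathcal N(0,\sigma^2I)$ and use one of two models.

- **The i.i.d. model.** The $\beta_j$ are i.i.d. from $\Pi$, for an unknown $(\Pi,\sigma)\in\Theta$.
- **The exchangeable model.** The vector $\beta$ is exchangeable, and its empirical distribution, paired with $\sigma$, lies in $\Theta$.

In the second model the values of the coefficients may be fixed, as long as their positions are random. It also covers a completely fixed $\beta$ when the design is random with exchangeable columns, such as an i.i.d. design. Indeed, after a uniformly random relabeling of the variables, the coefficient vector is exchangeable and independent of the design.

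Limits are taken as $p\to\infty$ in the i.i.d. model, with $\vartheta$ fixed. A sequence of designs is **regular** if $L$ does not depend on $p$ and, for some constant $c\in(0,1)$, at least $cp$ indices $j$ satisfy
$$M_{jj}\ge c,\qquad \min_l M_{jl}\ge-(1-c)M_{jj}. \tag{2}$$
For unit columns, (2) says that no column has inner product close to $-1$ with column $j$. The rank of $X$ may be less than $p$, and columns may be duplicated.

For a set $S\subseteq\{1,\dots,p\}$, let $V(S)=|\{j\in S:\beta_j=0\}|$ and
$$\mathrm{FDP}(S)=\frac{V(S)}{1\vee|S|},\qquad \mathrm{TPP}(S)=\frac{|S|-V(S)}{1\vee|\{j:\beta_j\ne0\}|}.$$
A *statistic* is an algorithm with output $T\in\mathbb R^p$. Its path consists of the sets $S_0,\dots,S_p$, where $S_i$ indexes the $i$ largest entries of $T$, with ties broken in a fixed way.

Our benchmark is an oracle that computes $T$ from $y$, sees $\beta$, and stops at the best admissible point of the path. Its power is
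$$\mathrm{Pow}_q(T)=\mathbb E\max\{\mathrm{TPP}(S_i):\mathrm{FDP}(S_i)\le q\}.$$
This is the analogue, for a general statistic, of the second oracle in Section 2 of Weinstein et al. (2017).

## 3 Calibration using planted signals

Independently of the data, place each index in a set $\mathcal P$ with probability $\rho$. Draw the $\xi_j$ independently, uniformly on $[-K,K]$ if $j\in\mathcal P$ and uniformly on $[-h,h]$ otherwise. Set
$$\tilde y=y+X\xi .$$
Algorithms receive $(X,\tilde y)$. The analyst keeps $y$, $\mathcal P$ and $\xi$ for calibration. We use
$$\rho=p^{-3/5},\qquad h=p^{-1/3},\qquad K=\lceil B+1+(\log p)^{1/4}\rceil,\qquad \alpha=e^{-p^{1/3}}, \tag{3}$$
where $\alpha$ will be an error probability.

### 3.1 A filter for false negatives

In this subsection the noise distribution is arbitrary, and any $\rho\in(0,1)$, $h>0$ and $K\ge B+h$ may replace (3). Let $\mathcal B=\{b:b_0\le|b|\le B\}$, with $b_0>0$, be the effect sizes that we do not want to miss. Let $T$ be a statistic computed from $\tilde y$, and fix $q\in(0,1)$.

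For $b\in\mathcal B$, let $\mathcal P_b=\{j\in\mathcal P:|\xi_j-b|\le h\}$. Let $t(b)$ be the $\lfloor q(|\mathcal P_b|+1)\rfloor$-th smallest of the values $T_j$, $j\in\mathcal P_b$, where the zeroth smallest is $-\infty$. The filter retains
$$S=\mathcal P\cup\Big\{j:T_j\ge\min_{b\in\mathcal B}t(b)\Big\}.$$

**Theorem 3.1** (Control of the false negative rate). *Let $\beta$ be exchangeable and independent of $z$, and let $p_0$ be its number of zero entries. For every design, noise distribution and statistic,*
$$\mathbb E\left[\frac{|\{j\notin S:\beta_j\in\mathcal B\}|}{1\vee|\{j:\beta_j\in\mathcal B\}|}\right]\le q\,\mathbb E\left[\frac{p}{1+p_0}\right].$$
*If the coefficients are i.i.d. and nonzero with probability $\epsilon<1$, the right side is at most $q/(1-\epsilon)$.*

*Proof.* Condition on $z$, on the algorithm's random numbers, and on the sorted coefficients $b_1,\dots,b_p$. We may write $\beta_{\pi(l)}=b_l$ for a uniform permutation $\pi$. The pairs $(1\{\pi(l)\in\mathcal P\},\xi_{\pi(l)})$ are i.i.d. and independent of $\pi$.

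Fix $i$ with $b_i\in\mathcal B$. It suffices to show that $\pi(i)$ is missed with probability at most $qp/(1+p_0)$. Planted indices are never missed, so condition on $\pi(i)\notin\mathcal P$. Condition also on $C=\{l:\pi(l)\in\mathcal P_{b_i}\}$, and let $C_0=\{l\in C:b_l=0\}$.

For $l\in C_0\cup\{i\}$, the values $b_l+\xi_{\pi(l)}$ are i.i.d. uniform on $[b_i-h,b_i+h]$. Hence the pairs $(\pi(l),\,b_l+\xi_{\pi(l)})$, $l\in C_0\cup\{i\}$, are exchangeable given all the other pairs. Since
$$\tilde y=\sum_l X_{\pi(l)}\,(b_l+\xi_{\pi(l)})+z$$
is a symmetric function of the pairs, the scores $T_{\pi(l)}$, $l\in C_0\cup\{i\}$, are exchangeable.

If $\pi(i)$ is missed, then $T_{\pi(i)}<t(b_i)$. In that case fewer than $\lfloor q(|C|+1)\rfloor$ members of $C_0$ have a score at most $T_{\pi(i)}$. By exchangeability, this has probability at most $q(|C|+1)/(|C_0|+1)$.

Given its size, $C$ is a uniform subset of the other $p-1$ indices, of which $p_0$ are null. Lemma 3.2 of Weinstein et al. (2017) states that if a sample of size $m$ from $n_0+n_1$ items contains $H$ of the first $n_0$, then $\mathbb E[H/(1+m-H)]\le n_0/(1+n_1)$. Therefore
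$$\mathbb E\,\frac{|C|+1}{|C_0|+1}=1+\mathbb E\,\frac{|C\setminus C_0|}{1+|C_0|}\le1+\frac{p-1-p_0}{1+p_0}=\frac p{1+p_0}.$$
The last claim follows from $\mathbb E[1/(1+p_0)]\le1/\{(p+1)(1-\epsilon)\}$ for binomial $p_0$. ∎

This filter protects against the least favorable effect size in $\mathcal B$. To count the errors actually made, including false discoveries, we need information about $\Pi$.

### 3.2 Estimating the distribution of the coefficients

Let $W_1$ and $W_2$ denote Wasserstein distances. Let $\Theta_p\subset\Theta$ be a $K^{-3}$-net for the distance $W_2(\Pi,\Pi')+|\sigma-\sigma'|$. To construct one, round $\sigma$ and the support of $\Pi$ to grids with spacing of order $K^{-3}$. Then round the masses of the nonzero atoms down to a grid with spacing of order $K^{-9}$, moving the excess to zero. This gives $\log|\Theta_p|=O(K^3\log K)=o(\log p)$.

Under $\vartheta$, the $j$th entry of $u=X^\top y$ has characteristic function
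$$\varphi_j^\vartheta(t)=e^{-\sigma^2M_{jj}t^2/2}\prod_l\chi_\Pi(M_{jl}t),$$
where $\chi_\Pi$ is the characteristic function of $\Pi$. Define
$$Q(\vartheta)=\frac1p\sum_j\int_0^1|e^{itu_j}-\varphi_j^\vartheta(t)|^2\,dt,\qquad 
\mathcal C=\Big\{\vartheta'\in\Theta_p:Q(\vartheta')\le\min_{\Theta_p}Q+L^4K^{-6}+4\kappa\Big\},$$
where
$$\kappa^2=\frac{8\Gamma}{p}\log\frac{8|\Theta_p|}{\alpha},\qquad \Gamma=8B^2L^4+8B^4L^8+\sigma_+^2L^2.$$
The following lemma is proved in the Appendix.

**Lemma 3.2.** *In the i.i.d. model, for every design, with probability at least $1-\alpha/2$ the set $\mathcal C$ contains a pair $(\Pi',\sigma')$ with $W_1(\Pi',\Pi)\le K^{-3}$. For regular designs, $\max_{(\Pi',\sigma')\in\mathcal C}W_1(\Pi',\Pi)\to0$ in probability.*

### 3.3 Confidence bounds for any algorithm

For weights $a\in[0,1]^p$ and an upper semicontinuous function $f:[-B,B]\to[-1,1]$, we want to bound
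$$A_f(a)=\frac1p\sum_ja_jf(\beta_j).$$
With $f=1_{\{0\}}$ and $a=1_S$, this is $V(S)/p$. With $f=1_{\mathcal B}$ and $a=1_{S^c}$, it counts the missed signals. For a function $g$ on $[-K,K]$, we can observe
$$\widehat A_g(a)=\frac{2K}{\rho p}\sum_{j\in\mathcal P}a_j\,g(\xi_j).$$

A planted signal is added to an unknown coefficient drawn from $\Pi$. We therefore expect $\widehat A_g\approx A_f$ when the convolution $g*\Pi$ is close to the signed measure $f\Pi$. The noise makes it enough for the two to be close after smoothing. Put $w=\sigma_-/(2L)$ and write, on an enlarged probability space,
$$z=X\zeta+z',\qquad\zeta\sim\mathcal N(0,w^2I_p),\qquad z'\sim\mathcal N(0,\sigma^2I_n-w^2XX^\top), \tag{4}$$
with $\zeta$ and $z'$ independent. With $\phi_w$ the $\mathcal N(0,w^2)$ density, define
$$\Delta_\Pi(f,g)=\int_{\mathbb R}\big[(f\Pi-g*\Pi)*\phi_w\big]_+ .$$

Let $\mathcal G$ be the set of functions that vanish outside $[-K,K)$, are constant on each interval $[i/K,(i+1)/K)$, and take values in $K^{-1}\mathbb Z\cap[-K,K]$. Then $\log|\mathcal G|=O(K^2\log K)$. Let
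$$f_k(b)=\sup_{|b'|\le B}\{f(b')-k|b-b'|\}.$$
These functions are $k$-Lipschitz and decrease to $f$ as $k\to\infty$.

When $N$ weight vectors are under consideration, our bound is
$$U_f(a)=\min_{g\in\mathcal G}\Big\{\widehat A_g(a)+\max_{(\Pi',\sigma')\in\mathcal C}\Delta_{\Pi'}(f_K,g)\Big\}+\eta\Big(\log\frac{2N|\mathcal G|}{\alpha}\Big)+\frac{K+3K^2/w}{K^3}, \tag{5}$$
where
$$\eta(x)=6K^2\max\Big\{\sqrt{\frac{x}{\rho p}},\ \frac{x}{\rho p}\Big\}+2\rho+\frac hw .$$
Both $\mathcal G$ and $\Theta_p$ have $p^{o(1)}$ elements. Evaluating (5) thus takes polynomially many arithmetic operations and one-dimensional integrals, and no further runs of the algorithm.

**Theorem 3.3** (Valid and asymptotically exact bounds). *Let $f$ be as above, and let $a^1,\dots,a^N\in[0,1]^p$ be the outputs of arbitrary algorithms applied to $(X,\tilde y)$.*

*(a) In the i.i.d. model, for every design, $A_f(a^i)\le U_f(a^i)$ for all $i$ with probability at least $1-\alpha$.*

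*(b) In the exchangeable model, if $f$ is the indicator of a closed set, the same holds with probability at least $1-\alpha'$, where*
$$\alpha'=p^{-1/3}\{2(1+B/w)(1+\log p)+1\}.$$

*(c) In the i.i.d. model, for regular designs and $\log N=O(p^{1/3})$,*
$$\max_{i\le N}|U_f(a^i)-A_f(a^i)|\to0\quad\text{in probability}.$$

The proof rests on an inequality whose right side does not depend on the algorithm.

**Lemma 3.4.** *In the i.i.d. model, let $a\in[0,1]^p$ be computed from $(X,\tilde y)$ by any algorithm. Let $f$ and $g$ be nonrandom measurable functions with $|f|\le1$ and $|g|\le K1_{[-K,K]}$. For every $x>0$, with probability at least $1-e^{-x}$,*
$$A_f(a)-\widehat A_g(a)\le\Delta_\Pi(f,g)+\eta(x).$$

*Proof.* Put
$$v_j=\beta_j+\xi_j+\zeta_j,\qquad D_j=f(\beta_j)-\frac{2K}\rho1\{j\in\mathcal P\}\,g(\xi_j).$$
The pairs $(v_j,D_j)$ are i.i.d., with $|D_j|\le3K^2/\rho$ and $\mathbb ED_j^2\le9K^4/\rho$. The quantity to be bounded is $p^{-1}\sum_ja_jD_j$.

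By (4), $\tilde y=Xv+z'$. Hence $a$ is measurable with respect to the $\sigma$-field $\mathcal F$ generated by $v$, $z'$ and the algorithm's random numbers. Given $\mathcal F$, the $D_j$ are independent, and the law of $D_j$ depends only on $v_j$. For $0<s\le\rho/(3K^2)$, the bound $e^t\le1+t+t^2$ on $[-1,1]$ gives
$$\mathbb E\Big[e^{s\sum_ja_jD_j}\,\Big|\,\mathcal F\Big]\le\prod_j\Big(1+s\big(\mathbb E[D_j|v_j]\big)_++s^2\,\mathbb E[D_j^2|v_j]\Big).$$
The factors on the right no longer involve $a$, and they are independent. With $d=\mathbb E(\mathbb E[D_1|v_1])_+$, we obtain
$$\mathbb E\,e^{s\sum_ja_jD_j}\le\exp\{p(sd+9s^2K^4/\rho)\}.$$
Apply Markov's inequality with $s=\frac{\rho}{3K^2}\min\{1,\sqrt{x/(\rho p)}\}$. With probability at least $1-e^{-x}$,
$$\frac1p\sum_ja_jD_j\le d+6K^2\max\Big\{\sqrt{\frac x{\rho p}},\ \frac x{\rho p}\Big\}.$$

It remains to bound $d$. Let $\nu$ be the law of $\xi_1$. The signed measure $\mathbb E[D_1;\,v_1\in\cdot\,]$ has density $(f\Pi)*\nu*\phi_w-g*\Pi*\phi_w$, and $d$ is the integral of its positive part. Since
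$$\|\phi_w(\cdot-b)-\phi_w(\cdot-b')\|_1\le|b-b'|/w, \tag{6}$$
we have $\|\nu*\phi_w-\phi_w\|_1\le2\rho+h/w$. Therefore $d\le\Delta_\Pi(f,g)+2\rho+h/w$. ∎

*Proof of Theorem 3.3.* Coupling $\Pi$ with $\Pi'$ and using (6) gives
$$|\Delta_\Pi(f_k,g)-\Delta_{\Pi'}(f_k,g)|\le\Big(k+\frac{1+\|g\|_1}w\Big)W_1(\Pi,\Pi'). \tag{7}$$

(a) Apply Lemma 3.4 to $f_K$, to each $g\in\mathcal G$ and to each $a^i$, with $x=\log(2N|\mathcal G|/\alpha)$. All these inequalities hold together with probability at least $1-\alpha/2$. Intersect this event with the one in Lemma 3.2. The claim follows from $f\le f_K$, from (7) and from $\|g\|_1\le2K^2$.

(b) We compare sampling with and without replacement by an entropy argument in the manner of Stam (1978); see Han and Niles-Weed (2024) for sharper comparisons. Condition on the empirical distribution of $\beta$, and call it $\Pi$. Let $\mathbb P$ denote the resulting model and $\mathbb Q$ the i.i.d. model with parameter $(\Pi,\sigma)$.

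Put $Y_j=(f(\beta_j),\beta_j+\zeta_j)$. The event $E$ that the bound fails is determined by $Y$ and by variables that are independent of $Y$ and have the same law in both models. Let $k_b$ be the density of $Y_j$ on $\{0,1\}\times\mathbb R$ given $\beta_j=b$, and let $\bar k=\int k_b\,\Pi(db)$.

Under $\mathbb P$, given $\beta_1,\dots,\beta_{j-1}$ and $Y_1,\dots,Y_{j-1}$, the density of $Y_j$ is the average of $k_b$ over the $p-j+1$ remaining coefficients. These form a sample without replacement, whose average has no larger variance than under sampling with replacement. The expected $\chi^2$ divergence of this density from $\bar k$ is therefore at most
$$\frac1{p-j+1}\int\frac{\int k_b^2\,\Pi(db)}{\bar k}\le\frac1{p-j+1}\int\sup_{|b|\le B}k_b\le\frac{2(1+B/w)}{p-j+1}.$$
By the chain rule and convexity, the Kullback–Leibler divergence between the two laws of $Y$ satisfies $\mathrm{KL}\le2(1+B/w)(1+\log p)$. Data processing gives
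$$\mathbb P(E)\log\frac1{\mathbb Q(E)}\le\mathrm{KL}+\log2,$$
and $\mathbb Q(E)\le e^{-p^{1/3}}$ by (a). Hence $\mathbb P(E)\le\alpha'$.

(c) By (a), only an upper bound on $U_f-A_f$ is needed. The last two terms of (5) tend to zero. Fix $\gamma>0$ and choose $k$ with $\int(f_k-f)\,d\Pi\le\gamma$.

Write $\Pi=(1-\epsilon)\delta_0+\epsilon\Pi^*$. Because $\epsilon<1/2$, the series
$$\Pi^{-1}=\frac1{1-\epsilon}\sum_{i\ge0}\Big(-\frac{\epsilon}{1-\epsilon}\Pi^*\Big)^{*i}$$
converges in total variation to a convolution inverse of $\Pi$. The integrable function $g=(f_k\Pi)*\Pi^{-1}*\phi_s$ satisfies
$$g*\Pi*\phi_w=(f_k\Pi)*\phi_w*\phi_s,$$
and the right side tends to $(f_k\Pi)*\phi_w$ in $L^1$ as $s\to0$. Every integrable function is approximated in $L^1$ by members of $\mathcal G$ as $K\to\infty$. So for large $p$ there are nonrandom $g_p\in\mathcal G$ with
$$\|g_p\|_1=O(1),\qquad\|(f_k\Pi-g_p*\Pi)*\phi_w\|_1\le\gamma.$$

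Once $K\ge k$ we have $f_K\le f_k$. Then (7) and Lemma 3.2 give
$$\max_{\mathcal C}\Delta_{\Pi'}(f_K,g_p)\le\max_{\mathcal C}\Delta_{\Pi'}(f_k,g_p)\le\gamma+o_{\mathbb P}(1).$$
Next apply Lemma 3.4 to $(-f_k,-g_p)$, with a union bound over $i$. Uniformly in $i$,
$$\widehat A_{g_p}(a^i)\le A_{f_k}(a^i)+\gamma+o_{\mathbb P}(1).$$
Finally, by the law of large numbers,
$$A_{f_k}(a^i)-A_f(a^i)\le\frac1p\sum_j(f_k-f)(\beta_j)\le\gamma+o_{\mathbb P}(1).$$
Taking $g=g_p$ in (5) yields $\max_i\{U_f(a^i)-A_f(a^i)\}\le3\gamma+o_{\mathbb P}(1)$, and $\gamma$ is arbitrary. ∎

## 4 Power analysis

The bounds of Section 3 describe an algorithm run on $\tilde y$, whereas the oracle runs it on $y$. A second moment calculation of the kind used in sparse signal detection (Ingster, 1997) shows that this difference is asymptotically immaterial.

**Lemma 4.1** (Planting is undetectable). *For $L$ fixed, the total variation distance between the laws of $(\beta,\tilde y)$ and $(\beta,y)$ is at most $p^{-1/10+o(1)}$.*

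*Proof.* By (4), it suffices to compare $\xi+\zeta$ with $\zeta$. Let $\xi_1'$ be an independent copy of $\xi_1$. By symmetry, the $\chi^2$ divergence for one coordinate is
$$\mathbb E\cosh(\xi_1\xi_1'/w^2)-1\le\frac{(\mathbb E\xi_1^2)^2}{2w^4}\,e^{K^2/w^2}.$$
Here $\mathbb E\xi_1^2\le\rho K^2+h^2$ and $K^2=o(\log p)$, so the bound is $p^{-6/5+o(1)}$. The Kullback–Leibler divergence for $p$ coordinates is at most $p$ times this, and Pinsker's inequality finishes the proof. ∎

### 4.1 Competing with the oracle for given statistics

Compute statistics $T^1,\dots,T^J$ from $\tilde y$. Their paths contain $N=J(p+1)$ sets. For each such set, put $\overline V(S)=p\,U_f(1_S)$ with $f=1_{\{0\}}$.

Under the conditions of Theorem 3.3(c), and if $\epsilon>0$, the ratios
$$\frac{\overline V(S)}{|S|}\qquad\text{and}\qquad\frac{|S|-\overline V(S)}{p-\overline V(\{1,\dots,p\})}$$
estimate $\mathrm{FDP}(S)$ and $\mathrm{TPP}(S)$ consistently, uniformly over the sets of size at least $\gamma p$, for any fixed $\gamma>0$. The whole tradeoff diagram of each statistic is thus obtained from one run.

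To select variables at level $q$, call a set on one of the paths *feasible* if $\overline V(S)\le(q-\alpha')|S|$. Let $\widehat S$ maximize $|S|-\overline V(S)$ over the feasible sets. Take $\widehat S=\emptyset$ if there are none, or if $\alpha'\ge q$.

**Theorem 4.2** (FDR control with oracle power).

*(a) In both the i.i.d. and the exchangeable model, for every design and all statistics, $\mathbb E\,\mathrm{FDP}(\widehat S)\le q$.*

*(b) In the i.i.d. model with $\epsilon>0$, for regular designs and $\log J=O(p^{1/3})$, every $q'<q$ satisfies*
$$\mathbb E\,\mathrm{TPP}(\widehat S)\ge\max_{i\le J}\mathrm{Pow}_{q'}(T^i)-o(1).$$

*Proof.* Since $\alpha\le\alpha'$, in either model $V\le\overline V$ on all the paths with probability at least $1-\alpha'$. If $\alpha'<q$, then $\mathrm{FDP}(\widehat S)\le q-\alpha'$ on this event. Otherwise $\widehat S$ is empty. This proves (a).

For (b), fix $\gamma>0$. By Theorem 3.3(c), $\overline V=V+o_{\mathbb P}(p)$ uniformly on the paths. So with probability tending to one, every set $S$ on a path with $|S|\ge\gamma p$ and $\mathrm{FDP}(S)\le q'$ is feasible. For every such set,
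$$|\widehat S|-V(\widehat S)\ge|\widehat S|-\overline V(\widehat S)\ge|S|-\overline V(S)=|S|-V(S)-o_{\mathbb P}(p).$$
Sets with $|S|<\gamma p$ have TPP at most $\gamma/\epsilon+o_{\mathbb P}(1)$. Since $\gamma$ is arbitrary, this proves (b) for oracles that use $\tilde y$. By Lemma 4.1, their power differs by $o(1)$ from that of the oracles that use $y$. ∎

In particular, nothing is lost asymptotically by estimating the proportion of nulls, or by choosing among many statistics on the same data.

### 4.2 Competing with the Bayes oracle

For a function $f$ as in Section 3.3, write
$$F=(f(\beta_1),\dots,f(\beta_p)),\qquad m^\vartheta(y)=\mathbb E_\vartheta[F\mid y].$$
When $f=1_{\{0\}}$, the entries of $m^\vartheta$ are the local false discovery rates.

For a general design, the posterior may change abruptly with $\vartheta$, so we do not plug in an estimate. We instead try every point of a very fine net and let the planted signals choose. The next lemma, proved in the Appendix, shows that this net is small.

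**Lemma 4.3.** *For $L$ fixed, there is a set $\mathcal M\subset\Theta$, depending on $f$, with $\log|\mathcal M|=O(\log^2p)$, such that for every $\vartheta\in\Theta$ some $\vartheta'\in\mathcal M$ satisfies*
$$p^{-1}\,\mathbb E_\vartheta\|m^{\vartheta'}(y)-m^\vartheta(y)\|^2=O(1/p).$$

We also need the posterior mean to predict the errors that are actually made. Statements of this type are usually obtained by revealing a few coordinates of the signal (Montanari, 2008). Here planting plays that role, with no additional data.

**Lemma 4.4.** *In the i.i.d. model with regular designs, every sequence of algorithms with outputs $a(y)\in[0,1]^p$ satisfies*
$$p^{-1}\langle a(y),F-m^\vartheta(y)\rangle\to0\quad\text{in probability}.$$

*Proof.* Write $m=m^\vartheta$. Let $\mathcal D$ be generated by $y$, $\mathcal P$, $\xi$ and the algorithm's random numbers, so that $\mathbb E[F|\mathcal D]=m(y)$. Since $m(\tilde y)$ is $\mathcal D$-measurable,
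$$\mathbb E\|m(\tilde y)-m(y)\|^2=\mathbb E\|m(\tilde y)-F\|^2-\mathbb E\|m(y)-F\|^2.$$
The right side is $o(p)$ by Lemma 4.1.

By Theorem 3.3(c), the bounded variable $A_f(a(\tilde y))$ is within $o_{\mathbb P}(1)$ of a $\mathcal D$-measurable variable. It is therefore within $o_{\mathbb P}(1)$ of its conditional mean, $p^{-1}\langle a(\tilde y),m(y)\rangle$. Combining the two facts gives $p^{-1}\langle a(\tilde y),F-m(\tilde y)\rangle\to0$ in probability. This is a statement about $(\beta,\tilde y)$, and Lemma 4.1 transfers it to $(\beta,y)$. ∎

**Theorem 4.5** (Optimality among all statistics). *Take $f=1_{\{0\}}$, and apply the procedure of Section 4.1 to the statistics $-m^{\vartheta'}$, $\vartheta'\in\mathcal M$. It controls the FDR as in Theorem 4.2(a). In the i.i.d. model with $\epsilon>0$ and regular designs, every $q'<q$ satisfies*
$$\mathbb E\,\mathrm{TPP}(\widehat S)\ge\sup_T\mathrm{Pow}_{q'}(T)-o(1).$$
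*The supremum is over all statistics, including those that depend on the true $(\Pi,\sigma)$.*

*Proof.* Choose $T$ within $o(1)$ of the supremum, and choose $\vartheta'$ as in Lemma 4.3. Let $S_i$ and $S_i'$ be the paths of $T$ and $-m^{\vartheta'}$, both computed from $y$.

Along either path, $V(S)-\sum_{j\in S}m_j^\vartheta$ changes by at most one at each step. Applying Lemma 4.4 on arbitrarily fine fixed grids of values of $i/p$ shows that this difference is $o_{\mathbb P}(p)$ uniformly in $i$. By Lemma 4.3, we may replace $m^\vartheta$ by $m^{\vartheta'}$. Since $S_i'$ indexes the $i$ smallest entries of $m^{\vartheta'}$, uniformly in $i$ we have
$$V(S_i')=\sum_{j\in S_i'}m_j^{\vartheta'}+o_{\mathbb P}(p)\le\sum_{j\in S_i}m_j^{\vartheta'}+o_{\mathbb P}(p)=V(S_i)+o_{\mathbb P}(p).$$
Fix $q''\in(q',q)$. Treating sets smaller than $\gamma p$ as in the proof of Theorem 4.2, we obtain $\mathrm{Pow}_{q''}(-m^{\vartheta'})\ge\mathrm{Pow}_{q'}(T)-o(1)$. Now apply Theorem 4.2(b) with $q''$. ∎

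## 5 Prediction

Planted signals can also tune an estimator. Let $e^1,\dots,e^N$ be algorithms with outputs in $[-1,1]^p$, viewed as estimators of $F$. Among the vectors $e=e^i(\tilde y)$, let $\widehat F$ minimize
$$\frac1p\|e\|^2+4\,U_f\Big(\frac{\mathbf 1-e}2\Big).$$

**Theorem 5.1** (Oracle tuning). *Consider the i.i.d. model with regular designs, and let $f:[-B,B]\to[-1,1]$ be upper semicontinuous. If $\log N=O(p^{1/3})$, then*
$$\frac1p\mathbb E\|\widehat F-F\|^2\le\frac1p\mathbb E\min_{i\le N}\|e^i(y)-F\|^2+o(1).$$
*If the candidates are $m^{\vartheta'}$, $\vartheta'\in\mathcal M$, then*
$$\frac1p\mathbb E\big\|\widehat F-\mathbb E_\vartheta[F\mid y]\big\|^2\to0.$$

*Proof.* Expanding the square gives
$$\frac1p\|e-F\|^2=\frac1p\|e\|^2+4A_f\Big(\frac{\mathbf 1-e}2\Big)+\frac1p\sum_j(F_j^2-2F_j),$$
and the last term does not depend on $e$. By Theorem 3.3(c), the loss of $\widehat F$ is within $o_{\mathbb P}(1)$ of the smallest loss among the $e^i(\tilde y)$. Losses are at most 4, so we may take expectations and then use Lemma 4.1 to replace $\tilde y$ by $y$. This proves the first claim.

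For the second, note that $\widehat F$ depends only on $y$ and on independent random numbers. Hence
$$\mathbb E\|\widehat F-m^\vartheta(y)\|^2=\mathbb E\|\widehat F-F\|^2-\mathbb E\|m^\vartheta(y)-F\|^2.$$
The right side is $o(p)$ by the first claim and Lemma 4.3. ∎

Taking $f(b)=b/B$ gives estimation of $\beta$. The candidates may, for example, be Lasso fits on a grid of penalties, clipped to $[-B,B]$ and rescaled. Clipping cannot increase the error, so the selected fit is asymptotically as accurate as the best fit on the grid. With the candidates of Lemma 4.3, the estimate $B\widehat F$ attains the Bayes risk per coordinate without knowledge of $(\Pi,\sigma)$. Because $\|X\|\le L$, the same is true for the prediction error $p^{-1}\|X(B\widehat F-\beta)\|^2$.

Taking $f=1_{\{0\}}$ with those candidates gives estimates of the local false discovery rates that are consistent in mean square. By Lemma 4.4, any rule that selects a set $S$ from the *original* data then satisfies
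$$V(S)=\sum_{j\in S}\widehat F_j+o_{\mathbb P}(p).$$

## 6 Discussion

Knockoffs add variables that resemble the nulls, and planting adds coefficients that resemble the signals. The assumptions differ accordingly. Knockoffs allow every fixed $\beta$, but need either $n\ge p$ or knowledge of the covariate distribution. Our finite-sample guarantees allow every design, but average over the positions of the signals. They do not apply when, for instance, signals occur preferentially among highly correlated variables.

The two types of error also require different assumptions. Theorem 3.1 allows arbitrary noise. No useful bound on false discoveries can do so, because noise of the form $X\beta'$ cannot be distinguished from signal.

Some condition like (2) is needed for exactness. Take $X=[I,-I]$. The distributions $(1-\epsilon)\delta_0+\epsilon\delta_b$ and $(1-\epsilon)\delta_0+\epsilon\delta_{-b}$, with $b>0$, give the same law of $y$. For small $\sigma$, the set $\{j:X_j^\top\tilde y>b/2\}$ consists almost entirely of signals under the first distribution and of nulls under the second. A bound that is valid under both cannot be exact under the first.

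Three limitations remain. First, the bounds (5) were chosen to make the proofs short. Their slack decays only like $(\log p)^{-1/4}$, so they are too conservative to use as they stand. No rate in Theorem 3.3(c) can be uniform over $\Theta$, since nonzero coefficients may be arbitrarily small, but much tighter bounds should be possible.

Second, we do not know whether boundedness of $\Pi$ and the condition $\epsilon<1/2$ can be removed.

Third, the Bayes procedures of Theorems 4.5 and 5.1 require $p^{O(\log p)}$ posterior computations. They show that ignorance of $\Pi$ costs nothing statistically, and at most a quasi-polynomial factor in computation. They do not provide the computationally feasible procedure that Weinstein et al. (2017) asked for.

## Appendix: Proofs

*Proof of Lemma 3.2.* For functions $[0,1]\to\mathbb C^p$, use the real inner product
$$\langle\varphi,\varphi'\rangle=\frac1p\sum_j\mathrm{Re}\int_0^1\varphi_j\overline{\varphi_j'}\,dt.$$
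Let $\vartheta$ be the true parameter, let $\widehat\varphi_j(t)=e^{itu_j}$, and put
$$D(\vartheta')=\|\varphi^{\vartheta'}-\varphi^\vartheta\|,\qquad Z(\vartheta')=\langle\widehat\varphi-\varphi^\vartheta,\varphi^{\vartheta'}\rangle.$$
Then $Q(\vartheta')=D(\vartheta')^2-2Z(\vartheta')$ up to a term that does not depend on $\vartheta'$.

*Step 1: concentration.* We have $Z(\vartheta')=G-\mathbb EG$, where $G=p^{-1}\sum_j\psi_j(u_j)$ for nonrandom functions with $|\psi_j'|,|\psi_j''|\le1$. Recall that $u=M\beta+X^\top z$, and write $\psi'=(\psi_j'(u_j))_j$. By Taylor's theorem, changing $\beta_l$ within $[-B,B]$ changes $G$ by at most
$$\frac{2B\,|(M\psi')_l|+2B^2L^4}{p}.$$
The squares of these bounds sum over $l$ to at most $\Gamma/p$.

We use Theorem 6.7 of Boucheron, Lugosi and Massart (2013): if a function $G$ of independent variables satisfies $\sum_l(G-\inf_lG)^2\le s^2$, where $\inf_l$ is the infimum over the $l$th variable, then $\mathbb P(G-\mathbb EG>t)\le e^{-t^2/(2s^2)}$. Apply it to $\pm G$ given $z$. Next, $\mathbb E[G|z]$ is $(L/\sqrt p)$-Lipschitz in $z$, so Gaussian concentration applies to it. Together these give
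$$\mathbb P(|Z(\vartheta')|>2t)\le4e^{-pt^2/(2\Gamma)}.$$
Hence $\max_{\Theta_p}|Z|\le\kappa$ with probability at least $1-\alpha/2$. We work on this event.

*Step 2: coverage.* Couple the coefficients optimally, and use the same standardized noise under both parameters. This gives
$$D(\vartheta')^2\le p^{-1}\mathbb E\|u-u'\|^2\le L^4W_2(\Pi,\Pi')^2+L^2(\sigma-\sigma')^2.$$
The net point nearest to $\vartheta$ therefore has $D^2\le L^4K^{-6}$ and belongs to $\mathcal C$. This proves the first claim. Comparing with this point also shows that every member of $\mathcal C$ satisfies
$$D^2\le2L^4K^{-6}+8\kappa,$$
which tends to zero.

*Step 3: identification.* It remains to show that, for regular designs, $D(\vartheta_p')\to0$ implies $\Pi_p'\to\Pi$ weakly. On $[-B,B]$, weak convergence is equivalent to convergence in $W_1$. Since $\Theta$ is compact, we may assume $\vartheta_p'\to(\Pi',\sigma')\in\Theta$, and we must prove $\Pi'=\Pi$.

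We have $\sum_j(M\mathbf 1)_j^2\le L^4p$. By Markov's inequality, some index $j=j_p$ satisfies (2) together with
$$|(M\mathbf 1)_j|\le\frac{2L^2}{\sqrt c},\qquad\int_0^1|\varphi_j^\vartheta-\varphi_j^{\vartheta_p'}|^2\,dt\le\frac{4D(\vartheta_p')^2}c .$$
Under both parameters, $u_j$ has bounded mean and is uniformly sub-Gaussian. Along a subsequence, its two laws converge, with all their moments, to sub-Gaussian limits. The characteristic functions of these limits are analytic and agree on $[0,1]$, so the limits coincide. Writing $\mathrm{cum}_m$ for the $m$th cumulant, we conclude that
$$\{\mathrm{cum}_m(\Pi)-\mathrm{cum}_m(\Pi_p')\}\sum_lM_{jl}^m\to0\qquad(m\ge3).$$
By (2) and $\sum_lM_{jl}^2\le L^4$,
$$\sum_lM_{jl}^m\ge M_{jj}^m\{1-(1-c)^{m-2}L^4/c^2\}\ge c^m/2$$
for all $m$ beyond a constant. Thus all but finitely many cumulants of $\Pi$ and $\Pi'$ agree.

On the real line, $\chi_\Pi$ and $\chi_{\Pi'}$ take values in the closed disc with center $1-\epsilon_+$ and radius $\epsilon_+$, which lies in the open right half-plane. The difference of their principal logarithms is therefore bounded and real analytic. Its Taylor series at zero is a polynomial without constant term, and by analyticity the difference equals this polynomial everywhere. A bounded polynomial is constant, so the difference vanishes and $\Pi'=\Pi$. ∎

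*Proof of Lemma 4.3.* By Theorem 3.1 of Ghosal and van der Vaart (2001), the mixtures $\Pi*\phi_w$ with $\Pi$ supported on $[-B,B]$ can be covered by $\exp\{O(\log^2(1/r))\}$ balls of radius $r$ in $L^1$. The same is true of the functions $(f\Pi)*\phi_w$, because each is a difference of two such mixtures with coefficients in $[0,1]$.

We can therefore partition $\Theta$ into $\exp\{O(\log^2p)\}$ cells, within each of which $\sigma$ varies by at most $p^{-2}$, and both $\Pi*\phi_w$ and $(f\Pi)*\phi_w$ vary by at most $p^{-2}$ in $L^1$. Let $\mathcal M$ contain one point of each cell.

Let $P$ be the projection onto the column space of $X$. Every $m^\vartheta$ is a function of $Py=X(\beta+\zeta)+Pz'$. For a function $e$ of $Py$ with values in $[-1,1]^p$, define
$$R_\vartheta(e)=p^{-1}\mathbb E_\vartheta\big[\|e\|^2-2\langle e,F\rangle\big].$$
The term $\mathbb E_\vartheta e_j^2$ is the integral of a function bounded by one against the product of $(\Pi*\phi_w)^{\otimes p}$ and the law of $Pz'$. The term $\mathbb E_\vartheta e_jF_j$ has the same form, with the $j$th factor replaced by $(f\Pi)*\phi_w$. In an eigenbasis of $XX^\top$, the law of $Pz'$ is a product of at most $p$ centered Gaussians with variances in $[3\sigma_-^2/4,\sigma_+^2]$.

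If $\vartheta$ and $\vartheta'$ lie in the same cell, each of these at most $2p$ factors changes by $O(p^{-2})$ in total variation. Hence $\sup_e|R_\vartheta(e)-R_{\vartheta'}(e)|=O(1/p)$. Since $m^{\vartheta'}$ minimizes $R_{\vartheta'}$,
$$p^{-1}\mathbb E_\vartheta\|m^{\vartheta'}-m^\vartheta\|^2=R_\vartheta(m^{\vartheta'})-R_\vartheta(m^\vartheta)=O(1/p).\qquad∎$$
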